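# Private Retrieval-Augmented Generation with an Optimal Scale-Free Test and a Retry-Independent Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

We introduce **SL-RAG**, a differentially private method for retrieval-augmented generation (RAG) that improves on PD-RAG (Bao, Jin, Bindschaedler and Cai, 2026). Both methods generate an answer from one of $m$ document groups and test it against the others. The privacy budget of PD-RAG grows linearly with the number of retries. SL-RAG tests answers by a recursion on their sorted likelihoods. If its first pass probability is capped below $e^\varepsilon/(1+e^\varepsilon)$, its output is $(\varepsilon,\delta)$-differentially private for any expected number of retries, provided the number of attempts stays hidden.

Its first attempt is pointwise optimal among scale-free likelihood tests that have the same cap and meet the same guarantee for all models. This class includes the test of PD-RAG.

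We also determine how many groups are needed to answer with constant probability whenever their answer distributions share mass $\omega$. For fixed $\varepsilon$, as $\omega\to0$ with $\log(1/\omega)=o(\log(1/\delta))$, the number is $\varepsilon^{-1}\big(\log\frac1\delta+(2+o(1))\log\frac1\omega\big)$. SL-RAG attains it. The lower bound covers every mechanism that is private under the change of one group and outputs only answers that some group can produce.

## 1 Introduction

Retrieval-augmented generation [14] conditions a language model on documents from a corpus, so its answers can disclose those documents. Differential privacy (DP) [10] limits this disclosure, but enforcing it token by token makes long answers expensive.

Bao, Jin, Bindschaedler and Cai [3] avoid this cost with PD-RAG. It generates a whole answer from one of $m$ disjoint document groups and releases the answer if enough other groups give it a similar likelihood. Their main theorem bounds the privacy loss of one attempt, and retries are charged by composition. Their headline configuration allows one retry and gives a retrieval-based answer to about 20% of queries. They suggest an analysis that permits more retries as future work.

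We propose **SL-RAG** (sorted-likelihood RAG), which makes the same model calls per attempt and changes the test. The first attempt uses the most permissive scale-free test that the budget and the cap on the pass probability allow. Retries use a second test, under which release probabilities grow more slowly with the number of supporting groups. The first attempt absorbs the additive privacy loss of all the retries.

Our contributions:

- **A retry-independent budget (Theorem 1).** With the first pass probability capped below $e^\varepsilon/(1+e^\varepsilon)$, the output is $(\varepsilon,\delta)$-DP for any expected number of retries. The number of attempts is not released.
- **An optimal test (Theorem 2, Corollary 1).** The first attempt releases every answer at least as often as any scale-free test with the same cap and the same guarantee for all models. It dominates a PD-RAG attempt even at a strictly smaller passing budget.
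- **The optimal number of groups (Theorem 3).** In the regime of Table 1, we find the first two terms of the number of groups needed, including their constants.

Table 1: **Groups needed** for a constant answer rate whenever the groups share mass $\omega$. Here $L=\log(1/\delta)$, $W=\log(1/\omega)$, $\varepsilon$ is fixed, $W\to\infty$ and $W=o(L)$. All rows are proved in Appendix D.

| Method | Number of groups |
|---|---|
| PD-RAG, with $\varepsilon$ accounted for as in [3] | $\Omega(L/\omega)$ |
| Any test, repeated under the black-box bound of [15] | at least $2L/\varepsilon-O(1)$ |
| **SL-RAG** | at most $(L+2W+2\log W)/\varepsilon+O(1)$ |
| **Every grounded mechanism** (Section 3.1) | at least $(L+(2-o(1))W)/\varepsilon$ |

## 2 Background and Related Work

**Differential Privacy.** We use substitution of one record as the neighboring relation.

**Definition 1.** *A mechanism $\mathcal A$ is $(\varepsilon,\delta)$-DP if, for all neighbors $D,D'$ and all output sets $S$,*
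$$\Pr[\mathcal A(D)\in S]\le e^\varepsilon\Pr[\mathcal A(D')\in S]+\delta. \tag{1}$$

**Plausible Deniability.** Bindschaedler, Shokri and Gunter [5] showed that a randomized test of plausible deniability yields DP. The approach was later applied to training [2] and to RAG [3].

PD-RAG places the $m$ log-likelihoods of a candidate in bins of width $\gamma=\log\alpha>0$. If the bin of the generating group contains $n$ groups, the candidate passes with probability
$$a_n=(1-\psi)\Pr[n-1+\mathrm{Geom}(\beta)\ge K].$$
Here $\beta>1$, and $\mathrm{Geom}(\beta)$ has mass proportional to $\beta^{-|k|}$ at each integer $k$. For an integer $1\le t<K$, Theorem 1 of [3] gives (1) for sets of answers with
$$\varepsilon(t)=\log\beta+\log\Big(1+\frac{e^\gamma}{t}\Big),\qquad \delta(t)=\frac{(1-\psi)\beta^{-(K-t)}}{(1+\beta^{-1})m}. \tag{2}$$
A rejection costs $\varepsilon_\perp^{\rm PD}=\log\big(\zeta(1-\frac1m)+\frac1{m\psi}\big)$, where $\zeta=\frac{\beta+\psi}{1+\beta\psi}$. With $R$ retries the total is $R\varepsilon_\perp^{\rm PD}+\max\{\varepsilon_\perp^{\rm PD},\varepsilon(t)\}$.

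The discussion of composition in [3] also states that $\delta$ does not grow with $R$. Appendix D.4 shows that this fails once $R+1\ge2\beta^t$. The per-attempt theorem is unaffected.

**Optimal Release Probabilities.** Cohen, Geri, Sarlós and Stemmer [8] found the largest private probability of reporting a key of frequency $k$ that is sampled with probability $q_k$:
$$\pi_k=\min\{q_k,\ e^\varepsilon\pi_{k-1}+\delta,\ 1+e^{-\varepsilon}(\pi_{k-1}+\delta-1)\}.$$
Desfontaines et al. [9] independently solved the case without sampling. Our first test extends the first two branches of this recursion from counts to vectors of real likelihoods. In our setting one group affects all answers at once, and those answers must share a single $\delta$.

**Private Repetition.** We take random stopping from Liu and Talwar [15]. With stopping probability $\theta$ and a slack $\varepsilon_0$, their Theorem 3.1 turns an $(\varepsilon_1,\delta_1)$-DP attempt into a $(2\varepsilon_1+\varepsilon_0,\,3e^{2\varepsilon_1+\varepsilon_0}\delta_1/\theta)$-DP procedure. They also show that the factor two is necessary for black-box selection. We avoid both losses by designing the retry test together with the first test.

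**Existing Ensemble Methods.** Other private RAG methods aggregate tokens [13] or keywords [16]. Hot PATE [7] releases an output with probability $\Omega(qk/m)$ if $k\ge4\varepsilon^{-1}\log(1/\delta)$ teachers each give it probability at least $q$. For groups that are uniform on sets of size at most $1/\omega$ with a common element, the choosing mechanism [4, 6] already gives the order $O(L+W)$ in Table 1, with larger constants. Vyas, Kakade and Barak [17] and Kalai, Kalai and Zamir [12] use rejection sampling on ensemble likelihoods, and [12] sorts the likelihoods. Their guarantees concern copyright and safety rather than DP.

## 3 Sorted Likelihoods for Retrieval-Augmented Generation

### 3.1 Setup and Problem Statement

**Language model.** Fix a query $Q$ and a finite set $\Omega$ of answers. A document group $G_i$ induces a distribution $p_i(y)=P_{\mathcal M}(y\mid Q,G_i)$, which we can sample and evaluate. We call $P=(p_1,\dots,p_m)$ an *ensemble*, and we allow zero probabilities. The likelihood vector of $y$ is $x(y)=(p_1(y),\dots,p_m(y))$. We write $|x|=\sum_i x_i$ and $\bar x=|x|/m$.

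**RAG system.** As in [3], we assume that substituting one document changes at most one of the $N$ retrieved documents. The random partitions of two neighboring corpora can then be coupled so that at most one group differs. Inequality (1) is preserved by averaging over this coupling. It therefore suffices to treat *neighboring ensembles*, which differ in a single $p_j$. Our optimality statements also refer to this relation.

**Threat model.** The adversary sees an element of $\Omega\cup\{\perp\}$, where $\perp$ means that no candidate passed. Replacing $\perp$ by an answer generated without documents is post-processing. As in [15], the adversary does not see the number of attempts.

The *answer rate* is $1-\Pr[\perp]$. A mechanism is *grounded* if it never outputs a $y$ with $x(y)=0$.

### 3.2 Privacy Testing and Sorted Likelihoods

**Definition 2** (Tests)**.** *A test is a function $a(x,i)\in[0,1]$. An attempt picks $i\in[m]$ uniformly, samples $y\sim p_i$, and releases it with probability $a(x(y),i)$. Thus $y$ is released with probability $f_a(x(y))$, where*
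$$f_a(x)=\frac1m\sum_i x_i\,a(x,i).$$

- *The test has **ceiling** $\psi$ if $a\le1-\psi$.*
- *It is **scale-free** if, for some $\nu\in(0,1)$, $a(\nu x,i)=a(x,i)$ for all $x,i$.*
- *It is **$(\varepsilon,\delta)$-admissible** if one attempt satisfies (1) for every finite $\Omega$, every $S\subseteq\Omega$, and all neighboring ensembles of full support.*

Any test that uses only likelihood ratios is scale-free. So is the test of PD-RAG, with $\nu=e^{-\gamma}$.

**The first test.** Put $b=e^\varepsilon$ and $c=1-\psi$. We assume $0<\delta\le c/m$ throughout, since a larger $\delta$ can be lowered to $c/m$. Sort $x$ as $z_1\le\dots\le z_m$ and let $\sigma_k=z_1+\dots+z_k$. Define $F(x)=F_m$ by
$$F_0=0,\qquad F_k=\min\Big\{\frac{c\,\sigma_k}{m},\ bF_{k-1}+\delta z_k\Big\}. \tag{3}$$
The test accepts with probability $F(x)/\bar x$. The first branch enforces the ceiling. The second lets each further group multiply the release probability by $b$ and add a share of $\delta$ proportional to its own likelihood. Unrolling gives
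$$F(x)=\min_{0\le r\le m}\Phi_r,\qquad \Phi_r=b^{m-r}\frac{c\,\sigma_r}{m}+\delta\sum_{l>r}b^{m-l}z_l. \tag{4}$$

**The retry test.** Suppose $1/(1+b)<\psi<1$, and let $R\ge0$ be real. Set
$$\rho=\frac{1-c/b}{1-c},\qquad s=\sqrt{b/\rho},\qquad \mu=1+\frac{c(b-b^{-1})}{s-1},\qquad C=c+\mu R.$$
The condition on $\psi$ gives $1<\rho<b$, so $1<s<\sqrt b$. Define $H(x)=H_m$ by
$$H_0=0,\qquad H_k=\min\Big\{\frac{C\sigma_k}{m},\ (b-s)F_{k-1}+sH_{k-1}+\delta z_k\Big\}. \tag{5}$$
Retries release the excess $E=H-F$. The second branch of (5) equals $bF_{k-1}+sE_{k-1}+\delta z_k$, so the excess is multiplied only by $s$ at each step.

### 3.3 The SL-RAG Algorithm

**Algorithm 1** SL-RAG

**Input:** Query $Q$; corpus $D$; parameters $m,\varepsilon,\delta,\psi,R$

1. Retrieve $N$ documents and partition them once, uniformly at random, into $m$ equal groups.
2. Pick $i$ uniformly, sample $y\sim p_i$, and compute $x=x(y)$. With probability $F(x)/\bar x$, **return** $y$.
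3. With probability $1/(R+1)$, **return** $\perp$.
4. Draw a fresh candidate $y$ as in step 2 and compute $x=x(y)$. With probability $E(x)/(\mu R\bar x)$, **return** $y$. Otherwise go to step 3.

Lemma 1 shows that both acceptance probabilities lie in $[0,1]$. The expected number of retries is at most $R$. Each attempt uses one generation and $m$ scoring passes, as in PD-RAG, and $O(m\log m)$ further operations.

### 3.4 Privacy Analysis

**Theorem 1** (Total Privacy Budget)**.** *Let $\varepsilon>0$, $1/(1+e^\varepsilon)<\psi<1$ and $0<\delta\le(1-\psi)/m$. For every $R\ge0$, the output $\mathcal A$ of Algorithm 1 satisfies the following on all neighbors $D,D'$.*

*For any output set $S\subseteq\Omega$:*
$$\Pr[\mathcal A(D)\in S]\le e^\varepsilon\Pr[\mathcal A(D')\in S]+\delta.$$

*For the rejection output:*
$$\Pr[\mathcal A(D)=\perp]\le e^{\varepsilon_\perp}\Pr[\mathcal A(D')=\perp],\qquad \varepsilon_\perp=\tfrac12(\varepsilon+\log\rho)<\varepsilon.$$

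*Hence the output, with all retries included, is $(\varepsilon,\delta)$-DP.*

The proof is in Appendix B. The next theorem shows that the first attempt gives up nothing to make room for the retries.

**Theorem 2** (Optimal Test)**.** *Let $\varepsilon>0$, $\psi\in(0,1)$ and $0<\delta\le(1-\psi)/m$. The test $F(x)/\bar x$ is scale-free, has ceiling $\psi$, and is $(\varepsilon,\delta)$-admissible. Every test $a$ with these three properties satisfies*
$$f_a(x)\le F(x)\qquad\text{for all }x\in(0,1)^m.$$
*Dropping scale-freeness multiplies this bound by at most $2$. Dropping the ceiling multiplies it by at most $1/(1-\psi)$.*

We can also improve (2) directly, without lowering any release probability.

**Corollary 1** (Comparison with PD-RAG)**.** *Fix PD-RAG parameters $(m,K,\gamma,\beta,\psi)$ and an integer $1\le t<K$. Define $F$ with the same $m$ and $\psi$, with $\delta=\delta(t)$, and with any*
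$$\varepsilon\ \ge\ \varepsilon^*(t)=\max\Big\{\log\beta+\log\Big(1+\frac1t\Big),\ \log\Big(1+\frac{e^\gamma}{t}\Big)\Big\}.$$
*On every ensemble, one attempt with our first test releases every answer at least as often as one attempt of PD-RAG. Moreover $\varepsilon^*(t)<\varepsilon(t)$.*

Both results are proved in Appendix C. The corollary concerns the passing case. The total guarantee also needs the condition on $\psi$ in Theorem 1, and our $\varepsilon_\perp$ can exceed $\varepsilon_\perp^{\rm PD}$.

## 4 Privacy-Utility Tradeoff

### 4.1 Answer Rate

Let $\mathbf 1_k$ be a vector with $k$ ones and $m-k$ zeros. Let $\omega_k(P)$ be the sum over $y$ of the $k$-th largest coordinate of $x(y)$. We call $\omega_m(P)=\sum_y\min_i p_i(y)$ the *overlap* of $P$.

**Proposition 1.** *Under the assumptions of Theorem 1,*
$$F(\mathbf 1_k)=\min\Big\{\frac{ck}{m},\ \delta\,\frac{b^k-1}{b-1}\Big\}. \tag{6}$$
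*If $1\le k_0\le k\le m$ and $F(\mathbf 1_{k_0})=ck_0/m$, then on every ensemble $P$,*
$$\Pr[\perp]\le\Big(1+\omega_k(P)\,\frac{k_0}{m}\,\min\big\{R,\ c\,s^{k-k_0}/\mu\big\}\Big)^{-1}. \tag{7}$$

**The headline configuration.** The ChatDoctor configuration of [3] has $m=20$, $K=8$, $\gamma=2.1$, $\beta=5$, $\psi=0.05$, $t=1$ and $\delta\approx5.1\times10^{-7}$. Its reported budget is $3.82$ for one attempt and $5.40$ for two.

Corollary 1 lowers the passing budget to $\log10\approx2.30$. Theorem 1 requires $e^\varepsilon>19$ for this $\psi$, so a total budget of $\varepsilon=2.95$ suffices for every $R$. Table 2 evaluates (6) in this configuration.

Table 2: **Pass probability in one attempt** for a candidate to which $k$ of the 20 groups give equal likelihood and the others give zero. Values are computed from the formulas, with the same $\delta$ and $\psi$ in every row.

| Method | $k=3$ | $k=4$ | $k=5$ | $k=6$ | $k=9$ |
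|---|---|---|---|---|---|
| PD-RAG ($\varepsilon=5.40$, $R=1$) | 0.00005 | 0.00025 | 0.0013 | 0.0063 | 0.79 |
| SL-RAG first test ($\varepsilon=2.95$, any $R$) | 0.0013 | 0.019 | 0.28 | 0.95 | 0.95 |
| SL-RAG first test ($\varepsilon=5.40$, any $R$) | 0.17 | 0.95 | 0.95 | 0.95 | 0.95 |

### 4.2 The Optimal Number of Groups

We now compare SL-RAG with arbitrary mechanisms, which may read the distributions in full and use unlimited computation.

Fix $\varepsilon>0$ and $\eta\in(0,1)$. Let $m^*(\delta,\omega)$ be the least $m$ with the following property. For every finite $\Omega$, some grounded mechanism is $(\varepsilon,\delta)$-DP on neighboring ensembles and has answer rate at least $1-\eta$ on every ensemble of overlap at least $\omega$.

**Theorem 3** (Optimal Number of Groups)**.** *Let $L=\log(1/\delta)$ and $W=\log(1/\omega)$. For fixed $\varepsilon$ and $\eta$, as $W\to\infty$ with $W=o(L)$,*
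$$m^*(\delta,\omega)=\frac{L+(2+o(1))W}{\varepsilon}.$$
*SL-RAG attains this with $O(1/\omega)$ generations in expectation. With this many groups, every such mechanism that outputs only answers it has sampled needs $\Omega(1/\omega)$ generations in expectation.*

The proof is in Appendix D.

## 5 Conclusion

SL-RAG replaces the noisy count of PD-RAG by two recursions on sorted likelihoods. The first gives the optimal scale-free test for a given ceiling. The second adds any expected number of retries within the same budget. In the regime of Theorem 3, they together need the optimal number of groups up to second order.

**Limitations and future work.** Our results are theoretical, and we have not measured answer quality. Like PD-RAG, the method needs log-probabilities.

Unlike sequential composition, Theorem 1 does not protect the number of attempts, which is a known side channel of rejection sampling [1]. One can hide it by always performing $\lceil(R+1)\log(1/\delta_1)\rceil$ retries, and returning $\perp$ if Algorithm 1 has not stopped by then. This changes the output by at most $\delta_1$ in total variation, so it adds at most $(1+e^\varepsilon)\delta_1$ to $\delta$.

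We do not determine the constants in Theorem 3 when $W$ is comparable to $L$.

## A Notation

| Symbol | Meaning |
|---|---|
| $b,\ c$ | $e^\varepsilon$ and $1-\psi$ |
| $z_k,\ \sigma_k$ | Likelihoods in increasing order, and their partial sums |
| $F$ | Release probability of the first attempt |
| $E=H-F$ | Unnormalized release probability of the retries |
| $Z_F,\ Z_E,\ Z_H$ | Sums of $F$, $E$, $H$ over all answers |
| $\rho,\ s,\ \mu,\ C$ | Constants of the retry test |
| $R$ | Bound on the expected number of retries |

## B Privacy Analysis and Differential Privacy Guarantees

### B.1 Setup and Lemmas

The functions $F$ and $H$ are symmetric and positively homogeneous. The statements about $F$ alone in this subsection hold for every $\psi\in(0,1)$.

**Lemma 1.** *For all $x$, we have $0\le F(x)\le c\bar x$ and $0\le E(x)\le\mu R\bar x$.*

*Proof.* The first claim is immediate from (3). For the second, we show by induction that $F_k\le H_k\le(C/c)F_k$.

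The first branch of (5) is $C/c$ times that of (3). By the induction hypothesis, the second branch of (5) lies between $bF_{k-1}+\delta z_k$ and $C/c$ times this quantity. This completes the induction. Hence $0\le E\le(C/c-1)F\le(C-c)\bar x=\mu R\bar x$. $\square$

**Lemma 2.** *$F$ and $H$ are nondecreasing in each coordinate. If $x$ and $x'$ differ only in coordinate $j$, then*
$$F(x)\le bF(x')+\delta(x_j-x'_j), \tag{8}$$
$$H(x)\le bF(x')+sE(x')+\delta(x_j-x'_j). \tag{9}$$

*Proof.* Put $\tilde F_k=F_k-\delta\sigma_k$ and $\tilde H_k=H_k-\delta\sigma_k$. The recursions become
$$\tilde F_k=\min\big\{(c/m-\delta)\sigma_k,\ b\tilde F_{k-1}+(b-1)\delta\sigma_{k-1}\big\},$$
$$\tilde H_k=\min\big\{(C/m-\delta)\sigma_k,\ (b-s)\tilde F_{k-1}+s\tilde H_{k-1}+(b-1)\delta\sigma_{k-1}\big\}.$$
All coefficients are nonnegative. So $\tilde F(x)=F(x)-\delta|x|$ and $\tilde H(x)=H(x)-\delta|x|$ are nondecreasing in the sorted vector. Sorting preserves the coordinatewise order, which proves monotonicity.

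Let $x^-=(0,z_1,\dots,z_{m-1})$. A leading zero does not affect the recursions, so $\tilde F(x^-)=\tilde F_{m-1}$ and $\tilde H(x^-)=\tilde H_{m-1}$.

For each $k<m$, at least $m-k$ coordinates of $x'$ are at least $z_k$. Hence the sorted $x'$ dominates $x^-$ coordinatewise. The second branches now give
$$\tilde F(x)\le b\tilde F(x')+(b-1)\delta|x'|=bF(x')-\delta|x'|,$$
$$\tilde H(x)\le(b-s)\tilde F(x')+s\tilde H(x')+(b-1)\delta|x'|=bF(x')+sE(x')-\delta|x'|.$$
Add $\delta|x|$ to both inequalities and use $|x|-|x'|=x_j-x'_j$. $\square$

Fix ensembles $P,P'$ that differ in group $j$. Primes refer to $P'$, and we abbreviate $F(x(y))$ to $F(y)$, and likewise for $E$ and $H$. Let $q$ be the output distribution on $P$.

**Lemma 3.** *Let $\lambda=(1-Z_F)/(\mu+Z_E)$. Then $0<\lambda<1$,*
$$q(y)=F(y)+\lambda E(y),\qquad q(\perp)=\mu\lambda,\qquad\text{and}\qquad\lambda\le\rho s\,\lambda'.$$

*Proof.* We have $Z_F\le c<1$ and $\mu>1$, so $0<\lambda<1$.

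Step 2 releases $y$ with probability $F(y)$. One round of steps 3 and 4 returns $\perp$ with probability $1/(R+1)$ and returns $y$ with probability $E(y)/(\mu(R+1))$. This includes the case $R=0$, where $E=0$. Once entered, the loop therefore ends in $y$ with probability $E(y)/(\mu+Z_E)$ and in $\perp$ with probability $\mu/(\mu+Z_E)$. This gives the formulas for $q$.

Now exchange the two ensembles in (8) and (9), and sum over $y$. The $\delta$ terms cancel because $p_j$ and $p'_j$ both have mass one. Thus
$$Z'_F\le bZ_F,\qquad Z'_F+Z'_E\le bZ_F+sZ_E,$$
and by symmetry $Z_F\le bZ'_F$.

The function $(1-u/b)/(1-u)$ increases on $[0,1)$, and $Z'_F\le c$. Hence
$$\frac{1-Z_F}{1-Z'_F}\le\frac{1-Z'_F/b}{1-Z'_F}\le\rho.$$
Also $bZ_F-Z'_F\le(b-b^{-1})Z_F\le(b-b^{-1})c\le(s-1)\mu$, so
$$\mu+Z'_E\le s(\mu+Z_E).$$
Multiplying the last two bounds gives $\lambda/\lambda'\le\rho s$. $\square$

### B.2 Passing Case Bound

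Write $q(y)=(1-\lambda)F(y)+\lambda H(y)$ and apply (8) and (9):
$$q(y)\le bF'(y)+\lambda sE'(y)+\delta\big(p_j(y)-p'_j(y)\big).$$
By Lemma 3, $\lambda s\le\rho s^2\lambda'=b\lambda'$. Therefore
$$q(y)\le b\,q'(y)+\delta\,p_j(y).$$
Summing over $y\in S$ proves the passing bound.

### B.3 Rejection Case Bound

By Lemma 3, $q(\perp)/q'(\perp)=\lambda/\lambda'\le\rho s=\sqrt{b\rho}<b$.

**Combined Guarantee.** Adding the two bounds gives (1) for sets that contain $\perp$. Averaging over the coupled partitions completes the proof of Theorem 1. $\square$

## C Optimality of the Privacy Test

### C.1 Proof of Theorem 2

Our test is scale-free by homogeneity and has ceiling $\psi$ by Lemma 1. Summing (8) over $S$ shows that it is admissible.

Now let $a$ be any admissible test. Take $x,x'\in(0,1)^m$ that differ in one coordinate, and let $u$ be the largest entry of the two vectors. Put $n(u)=\lceil1/u\rceil-1$, so that $1/(2u)\le n(u)<1/u$.

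Form an ensemble in which $n(u)$ answers have likelihood vector $x$ and one further answer carries the remaining mass. Do the same with $x'$. These ensembles are neighbors and have full support. Applying (1) to the $n(u)$ answers gives
$$f_a(x)\le bf_a(x')+\delta/n(u)\le bf_a(x')+2\delta u. \tag{10}$$

Suppose $a$ is scale-free. Apply the first inequality of (10) to $\nu^kx$ and $\nu^kx'$, and divide by $\nu^k$. Since $\nu^k n(\nu^ku)\to1/u$ as $k\to\infty$,
$$f_a(x)\le bf_a(x')+\delta u. \tag{11}$$

Fix $0\le r\le m$ and $0<v<z_1$. Replace the coordinates $z_m,z_{m-1},\dots,z_{r+1}$ by $v$, in this order. When $z_l$ is replaced, (11) applies with $u=z_l$. Bounding the last value of $f_a$ by the ceiling yields
$$f_a(x)\le\delta\sum_{l>r}b^{m-l}z_l+b^{m-r}\,\frac{c\,(\sigma_r+(m-r)v)}{m}.$$
Letting $v\to0$ gives $f_a(x)\le\Phi_r$, and (4) gives $f_a\le F$.

Without scale-freeness, use (10), which replaces $\delta$ by $2\delta$. Without the ceiling, replace $c$ by $1$. These changes multiply each $\Phi_r$ by at most $2$ and $1/c$, respectively. $\square$

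### C.2 Proof of Corollary 1

The inequality $\varepsilon^*(t)<\varepsilon(t)$ follows from $\alpha,\beta>1$. The geometric tail gives
$$a_{t+1}=m\delta,\qquad a_n\le a_{n+1}\le\beta a_n,\qquad a_n\le c,$$
as in [3, Lemma 1]. In particular $\delta\le c/m$.

**Reduction to one bin.** Each bin is a block of consecutive sorted likelihoods. Suppose a block starts after position $k$, and let $\hat F_i$ be recursion (3) run on that block alone, with the same $m$. Since $c\sigma_k/m\ge F_k$ and $bF_k\ge F_k$, induction on $i$ gives $F_{k+i}\ge F_k+\hat F_i$.

PD-RAG's release probability is a sum over bins. So it suffices to treat one bin $z_1\le\dots\le z_n\le\alpha z_1$ and show that
$$T_r:=b^{n-r}c\,\sigma_r+m\delta\sum_{l=r+1}^{n}b^{n-l}z_l\ \ge\ a_n\sigma_n\qquad(0\le r\le n).$$
If $n\le t+1$, the coefficient of every $z_l$ is at least $m\delta\ge a_n$. Assume then that $n\ge t+2$, and put $\theta=b-1\ge\alpha/t$.

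**Case 1: $r=0$.** The binomial theorem and $1+\alpha^2/6\ge\alpha/2$ give
$$\sum_{i=0}^{t}b^i\ \ge\ (t+1)+\frac{t+1}{2}\alpha+\frac{t^2-1}{6t}\alpha^2\ \ge\ \frac{t+1}{2}\alpha+(t-1)\Big(1+\frac{\alpha^2}{6}\Big)\ \ge\ t\alpha.$$
Hence $U=\sum_{l\le t+1}b^{t+1-l}z_l$ satisfies both $U\ge\sigma_{t+1}$ and $U\ge t\alpha z_1\ge tz_n$. Let $\ell=n-t-1$. Using $b\ge\beta(1+1/t)$,
$$T_0\ \ge\ m\delta\,b^\ell U\ \ge\ m\delta\beta^\ell\Big(1+\frac\ell t\Big)U\ \ge\ a_n(\sigma_{t+1}+\ell z_n)\ \ge\ a_n\sigma_n.$$

**Case 2: $r\ge1$.** The case $r=n$ is immediate, so let $k=n-r\ge1$. By Case 1 we may assume $T_r<T_0$. With $u=m\delta/c\le1$, this means
$$\sigma_r<u\sum_{l\le r}b^{r-l}z_l\le u\,\frac{b^r-1}{r\theta}\,\sigma_r,$$
where the second step is Chebyshev's sum inequality. Thus $u>r\theta/(e^{r\theta}-1)\ge1-r\theta/2$.

We now have $1-u\le\min\{1,r\theta/2\}$ and $\alpha\le t\theta\le r\theta+(k-1)\theta$. Together they give
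$$(1-u)\alpha\le r\theta+\tfrac12r(k-1)\theta^2.$$
Since $\sigma_n-\sigma_r\le k\alpha\sigma_r/r$,
$$(1-u)(\sigma_n-\sigma_r)\le\Big(k\theta+\binom k2\theta^2\Big)\sigma_r\le(b^k-1)\sigma_r.$$
Therefore $T_r\ge c\big(b^k\sigma_r+u(\sigma_n-\sigma_r)\big)\ge c\,\sigma_n\ge a_n\sigma_n$. $\square$

## D Answer Rate and the Number of Groups

### D.1 Proof of Proposition 1

Unrolling (3) gives $F(\mathbf 1_k)=\min_{0\le r\le k}\phi_r$, where
$$\phi_r=b^{k-r}\frac{cr}{m}+\delta\,\frac{b^{k-r}-1}{b-1}.$$
The difference $\phi_{r+1}-\phi_r$ has the sign of $c(1-(b-1)r)/m-\delta$, which decreases in $r$. So the minimum is attained at $r=0$ or $r=k$. This proves (6).

Let $h_l=H(\mathbf 1_l)$. Then $h_{k_0}\ge ck_0/m$, and (5) gives $h_l\ge\min\{\mu Rk_0/m,\ sh_{l-1}\}$ for $l>k_0$. Hence
$$h_k\ge\frac{k_0}{m}\min\{\mu R,\ cs^{k-k_0}\}.$$
Symmetry, monotonicity and homogeneity give $Z_H\ge\omega_k(P)h_k$. Finally, Lemma 3 and $\mu+Z_H\ge1$ give
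$$q(\perp)=\frac{\mu(1-Z_F)}{\mu+Z_H-Z_F}\le\frac{\mu}{\mu+Z_H},$$
which proves (7). $\square$

### D.2 Upper Bound in Theorem 3

Constants in the rest of this appendix may depend on $\varepsilon$ and $\eta$. Choose $c=1/W$. Then $\rho=1+O(1/W)$, $\log s=\varepsilon/2-O(1/W)$ and $\mu=O(1)$. Set
$$k_0=\Big\lceil\log_b\Big(1+\frac{b-1}{\delta}\Big)\Big\rceil,\qquad m=k_0+\Big\lceil\log_s\frac{2\mu}{c\eta\omega}\Big\rceil,\qquad R=\frac{2}{\eta\omega}.$$
Then $m=(L+2W+2\log W)/\varepsilon+O(1)$.

Eventually $m\le2k_0$ and the assumptions of Theorem 1 hold. By (6), $F(\mathbf 1_{k_0})=ck_0/m$. Applying (7) with $k=m$ gives $\Pr[\perp]\le(1+1/\eta)^{-1}<\eta$. SL-RAG is grounded because it outputs only sampled answers.

### D.3 Lower Bound in Theorem 3

We use a packing argument in the style of [11], with added decoy answers. The decoys prevent the mechanism from concentrating its $\delta$ on the answers in the packing.

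Put $\delta'=\delta/(b-1)$. Iterating (1) shows that ensembles differing in at most $g$ groups satisfy
$$q(S)\le b^g\big(q'(S)+\delta'\big). \tag{12}$$

**Parameters.** Fix $\xi\in(0,1)$ and let $\kappa=(1-\eta)/4$. Set
$$M=\lfloor1/(2\omega)\rfloor,\qquad k=\lceil\log_bM\rceil,\qquad d=\lfloor\log_b(\kappa M)\rfloor,\qquad r=\lceil\xi d\rceil,$$
$$m=\lfloor\log_b(\kappa/\delta')\rfloor+2d-r=\frac{L+(2-\xi)W}{\varepsilon}+O(1).$$

Suppose a suitable mechanism exists with at most $m$ groups. By ignoring extra groups, we may assume it has exactly $m$. We may also assume that it commutes with permutations of $\Omega$. To arrange this, relabel $\Omega$ uniformly at random and undo the relabeling on the output. Both reductions preserve privacy, groundedness and the answer rate guarantee.

**A set system.** Call $k$ of the groups *core* and the other $n=m-k$ groups *outer*. We need $d$-element sets $B_1,\dots,B_M$ of outer groups whose pairwise intersections have fewer than $r$ elements.

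A random $d$-set meets a given one in at least $r$ elements with probability at most
$$\binom dr(d/n)^r\le\big(2(d/n)^\xi\big)^d.$$
This is eventually below $1/M$, because $d\to\infty$, $d/n\to0$ and $M<b^{d+1}/\kappa$. So the sets can be chosen greedily.

**The ensembles.** Let $\Omega$ consist of targets $y_1,\dots,y_M$, another $M$ answers called decoys, and one padding answer for each outer group. Every group is uniform on its support. Define $P^0$ as follows.

- Each core group supports all targets and all decoys.
- Outer group $j$ supports its own padding answer and each $y_l$ with $j\notin B_l$.

Some target $y_l$ is output with probability at most $1/M$ on $P^0$. Fix this $l$, and obtain $P^1$ by replacing each group in $B_l$ with the point mass at $y_l$. Every support in $P^1$ contains $y_l$ and has size at most $2M$, so $P^1$ has overlap at least $\omega$. We bound its answer rate in four parts.

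*Padding answers.* Each occurs in at most one group. Replacing that group and using groundedness bounds its probability by $\delta$. The total is at most $m\delta$.

*Decoys.* Consider any ensemble in which decoys occur only in core groups. Replacing the $k$ core groups removes all decoys. By (12), their total probability is at most $b^k\delta'\le bM\delta'$.

*The target $y_l$.* By (12), its probability is at most $b^d(1/M+\delta')\le\kappa+M\delta'$.

*The other targets.* For $i\ne l$, the target $y_i$ occurs in $n-|B_i\cup B_l|\le n-2d+r$ outer groups of $P^1$. Delete it from their supports. In the resulting ensemble, $y_i$ has the same likelihood vector as every decoy. By symmetry and the bound on decoys, its probability there is at most $b^k\delta'/M$. By (12) and $b^k\ge M$, its probability on $P^1$ is at most
$$b^{n-2d+r}\Big(\frac{b^k\delta'}{M}+\delta'\Big)\le\frac{2b^{m-2d+r}\delta'}{M}\le\frac{2\kappa}{M}.$$

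The answer rate on $P^1$ is therefore at most
$$3\kappa+m\delta+(b+1)M\delta'=3\kappa+o(1)<1-\eta,$$
a contradiction. Since $\xi$ was arbitrary, the lower bound on $m^*$ follows.

**Number of generations.** Let $P^\star$ be the ensemble in which group $i$ gives mass $\omega$ to a common answer $w_0$ and mass $1-\omega$ to its own answer $w_i$. The answers $w_1,\dots,w_m$ are output with total probability at most $m\delta$. So $w_0$ must be output with probability at least $1-\eta-m\delta$.

Each generation equals $w_0$ with probability $\omega$, whichever group is used. At least $(1-\eta-m\delta)/\omega$ generations are thus needed in expectation. This completes the proof of Theorem 3. $\square$

**Remark.** Zero likelihoods are not essential to the bound on $m^*$. Suppose a mechanism is defined only on full-support ensembles and satisfies $q(y)\le\Gamma\max_ip_i(y)$ for some finite $\Gamma$. Mix each of the finitely many ensembles of uniform distributions on subsets with a vanishing amount of the uniform distribution on $\Omega$. This does not lower the overlap. A subsequential limit of the output distributions is a grounded mechanism to which the proof applies.

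### D.4 Bounds for the Earlier Methods

**PD-RAG with composition.** Run PD-RAG on $P^\star$ with one document per group, in the regime of Theorem 3. Suppose it is $(\varepsilon,\delta)$-DP, has answer rate at least $1-\eta$, and has composed budget at most $\varepsilon$. We may assume $m\le\delta^{-1/2}$, since otherwise $m=\Omega(L/\omega)$ already.

One attempt passes with probability $Z=\omega a_m+(1-\omega)a_1\le\beta^{m-1}a_1$. The answer $w_1$ is output with probability at most $\delta$, so
$$\frac{(1-\eta)(1-\omega)a_1}{mZ}\le\delta.$$
This gives $m\log\beta\ge L/2-O(1)$. It also gives $(1-\omega)a_1=o(Z)$, so eventually $Z\le2\omega c$. Since $(R+1)Z\ge1-\eta$, we get $(R+1)c=\Omega(1/\omega)$.

Next, $1/\psi\ge\zeta\ge1+c\frac{\beta-1}{\beta+1}$. Hence
$$\varepsilon\ \ge\ (R+1)\varepsilon_\perp^{\rm PD}\ \ge\ (R+1)\log\zeta\ \ge\ \frac{(R+1)c}{2}\cdot\frac{\beta-1}{\beta+1}.$$
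Thus $\log\beta=O(\omega)$, and $m=\Omega(L/\omega)$.

**Black-box repetition.** To certify $(\varepsilon,\delta)$-DP, the bound of [15] requires $\varepsilon_1\le\varepsilon/2$ and $\delta_1/\theta\le\delta$. Suppose all groups are the same point mass. Replacing them one at a time shows that an attempt passes with probability $O(\delta_1e^{m\varepsilon/2})$. There are at most $1/\theta$ attempts in expectation, so the answer rate is $O(\delta e^{m\varepsilon/2})$. A constant rate forces $m\ge2L/\varepsilon-O(1)$.

**Growth of $\delta$ in PD-RAG.** Take $P^\star$ with $\omega=0$. PD-RAG outputs $w_1$ with probability $\big(1-(1-a_1)^{R+1}\big)/m$, and never outputs it once group 1 is replaced.

Here $a_1=m\delta(t)\beta^{-t}$ and $m\delta(t)<1/2$. If $R+1\ge2\beta^t$, the probability of $w_1$ is at least
$$\frac{1-e^{-2m\delta(t)}}{m}>\delta(t).$$
So the repeated mechanism is not $(\varepsilon,\delta(t))$-DP for any finite $\varepsilon$. For each $\varepsilon$, the violation persists under a sufficiently small full-support perturbation. Standard composition gives the valid value $(R+1)\delta(t)$.
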